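\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\proofin}[1]{\noindent$\longrightarrow$ Proved in Section~\ref{#1}.\medskip}

\title{Finite composite representations of convex functions\\ invariant under a compact group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calculus of a composite function $g\circ F$ is simplest when $F$ has convex components and $g$ is convex and nondecreasing. Convex spectral functions have this form, with sums of eigenvalues as the components of $F$, but the argument behind this fact applies only to a special class of symmetry groups. We show that for every compact group $G$ of orthogonal matrices and every $\kappa\geq 1$ there are finitely many orbits with the following property. Every $G$-invariant, smooth and strongly convex function with condition number at most $\kappa$ is exactly a convex nondecreasing function of the support functions of these orbits. For such functions we obtain a conjugate formula, a chain rule and a version of Ky Fan's dominance theorem that use no cone other than the non-negative orthant. For a fixed finite group acting on $\R^n$, $O(\kappa^{(n-1)/2})$ orbits suffice, and this order is optimal for $G=\{\pm I\}$. We also prove a convex counterpart of Schwarz's theorem on smooth invariants: if the outer function is only required to be convex, then one finite list of invariant sublinear functions represents all closed proper convex invariant functions, with control of Lipschitz constants. In general, monotonicity cannot be added to this last statement, even with respect to another cone.
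\end{abstract}

\section{Introduction}

Let $G$ be a compact group of orthogonal $n\times n$ matrices and let $h$ be a convex function on $\R^n$ with $h(Ax)=h(x)$ for all $A\in G$. We look for a representation
\begin{equation}\label{eq:rep}
h(x)=g(F(x))\quad\forall x\in\R^n
\end{equation}
in which $g$ is convex and $F:\R^n\to\R^m$ is a $G$-invariant map that does not depend on $h$. The inner map then accounts for the symmetry, and questions about $h$ become questions about $g$ through the calculus of composite functions.

This calculus is elementary when $F$ has convex components and $g$ is nondecreasing \cite{HU}. The general theory orders $\R^m$ by a closed convex cone $K$ and asks for $F$ to be $K$-convex and $g$ to be $K$-increasing \cite{BHN,GH,Pen}. Vielma \cite{Vie} recently stated the conjugate formula and the chain rule without cones, in terms of the perturbation function $(x,u)\mapsto g(F(x)+u)$. He also showed that, when $g$ is closed, proper and convex and $g\circ F$ is proper, this function is convex exactly when a suitable cone exists. Following \cite{Pen}, he then repaired some representations that violate the condition by changing $g$. Two of the main uses of general cones in \cite{BHN}, spectral functions and variational Gram functions, come from a symmetry group. This suggests changing $F$ as well. Can $F$ be chosen for the group so that the elementary calculus is enough?

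For spectral functions it can, by classical results of Fan and Davis \cite{Dav,Fan}, and the same holds in the normal decomposition systems of Lewis \cite{Lew}. The reason is that for these groups a Minkowski sum of convex hulls of orbits is again the convex hull of an orbit. However, Gichev \cite{Gic} proved that this happens only for polar representations whose Weyl group is generated by reflections (see also \cite{LT}). Even $G=\{\pm I\}$ on $\R^2$ is excluded.

For other groups the results we know of give up finiteness, convexity or exactness. A closed convex invariant function is a supremum of support functions of orbits plus constants, as used for graph invariants in \cite{CPW}, but this takes infinitely many orbits. Schwarz \cite{Sch} proved that every $C^\infty$ invariant function is a $C^\infty$ function of finitely many invariant polynomials, with no convexity in the conclusion. Support functions of orbits are studied under the name \emph{max filters} in \cite{CIMP}, and $2n$ generic ones separate the orbits \cite{MQ}. This gives \eqref{eq:rep} with convex $F_i$, but it does not make $g$ convex or monotone. Approximation by linear combinations of max filters is studied for some particular groups in \cite{CIMW}.

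We give a positive answer for every compact group, provided that $h$ is smooth and strongly convex with condition number at most a prescribed $\kappa$ (Theorem~\ref{thm:main}). The components of $F$ are support functions of finitely many orbits, which depend only on $G$ and $\kappa$. An approximate version of this statement on a bounded set follows from taking a fine net of orbits. The difficulty is to get equality, in particular near points with a large stabilizer, where orbits degenerate on many scales at once. We handle this by induction over stabilizers, a standard device that is also behind \cite{Sch}. What makes the induction work here is a stronger statement that is stable under small nonlinear perturbations of the support functions.

For infinite groups our proof uses compactness and gives no bound on $m$. For finite groups we give an explicit construction with $m=O(\kappa^{(n-1)/2})$, which is the optimal order for $G=\{\pm I\}$. For $n\geq2$ that group also shows that the bound on the condition number cannot be dropped, even if arbitrary cones are allowed. It can be dropped, along with smoothness and strong convexity, if we give up monotonicity of $g$ and allow other invariant sublinear functions as components of $F$ (Theorem~\ref{thm:schwarz}).

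Section~\ref{sec:notation} fixes notation and Section~\ref{sec:componentwise} recalls the elementary calculus. The main results are in Section~\ref{sec:main}. Section~\ref{sec:cones} relates them to $K$-convexity and shows why their hypotheses are needed. The longer proofs are collected in Section~\ref{sec:proofs}.

\subsection{Notation and assumptions}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball, $t_+:=\max\{t,0\}$, and $h^*$ for the convex conjugate of $h$. The set of closed proper convex functions on $\R^n$ is $\Gamma_0(\R^n)$. Inequalities between vectors, and the word \emph{nondecreasing}, refer to the component-wise order. For $y\in\R^m$ we let $\ip{y}{F}$ be the function $x\mapsto\ip{y}{F(x)}$.

Unless stated otherwise, $G$ is a compact subgroup of the orthogonal group $O(n)$, and \emph{invariant} means $G$-invariant. The stabilizer of $z$ is $G_z:=\{A\in G: Az=z\}$, and the support function of its orbit $Gz$ is
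\[
\sigma_z(x):=\max_{A\in G}\ip{Az}{x}.
\]
This function is invariant, sublinear and $|z|$-Lipschitz. If $h\in\Gamma_0(\R^n)$ is invariant, then so is $h^*$, and hence
\begin{equation}\label{eq:sup}
h(x)=\sup_{v\in\R^n}\{\sigma_v(x)-h^*(v)\}.
\end{equation}

\begin{definition}
For $\kappa\geq1$, let $\cS_\kappa^G$ be the set of invariant functions $h:\R^n\to\R$ such that, for some $\mu>0$, $h$ is $\mu$-strongly convex and has a $\kappa\mu$-Lipschitz gradient.
\end{definition}

The set $\cS_\kappa^G$ is closed under sums, positive multiples and conjugation. By strong convexity and \cite[Theorem 2.1.5]{Nes}, its members satisfy
\begin{equation}\label{eq:bregman}
h(x)-h(x')-\ip{\nabla h(x')}{x-x'}\geq\max\left\{\frac{\mu}{2}|x-x'|^2,\ \frac{1}{2\kappa\mu}|\nabla h(x)-\nabla h(x')|^2\right\}.
\end{equation}

\section{Component-wise composite functions}\label{sec:componentwise}

The following known result is the calculus we want to apply. Since all functions are finite, it needs no qualification condition.

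\begin{proposition}[{\cite{HU}; see also \cite[Sections 3 and 4]{Vie}}]\label{prop:calculus}
Let $F:\R^n\to\R^m$ have convex components and let $g:\R^m\to\R$ be convex and nondecreasing. Then $g\circ F$ is convex and
\begin{align*}
(g\circ F)^*(v)&=\min_{y\in\R^m_+}\left\{\ip{y}{F}^*(v)+g^*(y)\right\},\\
\partial(g\circ F)(x)&=\bigcup_{y\in\partial g(F(x))}\ \sum_{i=1}^m y_i\,\partial F_i(x).
\end{align*}
\end{proposition}

If $h=g\circ F$ as above, then every $y\in\partial g(F(\bar x))$ satisfies
\begin{equation}\label{eq:multiplier}
y\geq0\quad\text{and}\quad \bar x\in\arg\min_{x\in\R^n}\left\{h(x)-\ip{y}{F(x)}\right\}.
\end{equation}
Conversely, such multipliers are all we need to build $g$.

\begin{lemma}\label{lem:multiplier}
Let $F:\R^n\to\R^m$ be positively homogeneous, $h\in\cS^G_\kappa$ and $c>0$. Suppose that for each $\bar x\in\R^n$ some $y=y(\bar x)$ with $|y|\leq c(1+|\bar x|)$ satisfies \eqref{eq:multiplier}. Then $h=g\circ F$ for a convex nondecreasing $g:\R^m\to\R$.
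\end{lemma}
\begin{proof}
Let $g(w):=\sup_{\bar x}\{h(\bar x)+\ip{y(\bar x)}{w-F(\bar x)}\}$. By \eqref{eq:multiplier}, $g$ is convex and nondecreasing and $g\circ F=h$. The function $t\mapsto h(t\bar x)-t\ip{y(\bar x)}{F(\bar x)}$ on $(0,\infty)$ is minimized at $t=1$, so $\ip{y(\bar x)}{F(\bar x)}=\ip{\nabla h(\bar x)}{\bar x}$. Then \eqref{eq:bregman} gives
\[
g(w)\leq\sup_{\bar x}\left\{h(0)-\frac{\mu}{2}|\bar x|^2+c(1+|\bar x|)|w|\right\}<+\infty.\qedhere
\]
\end{proof}

\section{Invariant convex functions}\label{sec:main}

Our main result is the following finiteness theorem.

\begin{theorem}\label{thm:main}
For every compact group $G\subseteq O(n)$ and every $\kappa\geq1$ there are $z_1,\dots,z_m\in\R^n$ such that each $h\in\cS^G_\kappa$ can be written as
\begin{equation}\label{eq:main}
h=g\circ F,\qquad F:=(\sigma_{z_1},\dots,\sigma_{z_m}),
\end{equation}
with $g:\R^m\to\R$ convex and nondecreasing.
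\end{theorem}
\proofin{sec:proofmain}

\subsection{Conjugates, gradients and dominance}

Combining Theorem~\ref{thm:main} with Proposition~\ref{prop:calculus} gives the following calculus.

\begin{corollary}\label{cor:calculus}
Let $h\in\cS_\kappa^G$, let $g$ and $F$ be as in \eqref{eq:main}, and let $O_i$ be the convex hull of $Gz_i$.
\begin{enumerate}
\item \textbf{Conjugate:} $h^*(v)=\min\left\{g^*(y): y\in\R^m_+,\ v\in y_1O_1+\dots+y_mO_m\right\}$ for all $v\in\R^n$.
\item \textbf{Chain rule:} $\nabla h(x)=\sum_i y_iu_i$ whenever $y\in\partial g(F(x))$ and each $u_i$ maximizes $\ip{\cdot}{x}$ over $Gz_i$.
\item \textbf{Dominance:} If $\sigma_{z_i}(x)\leq\sigma_{z_i}(x')$ for $i=1,\dots,m$, then $h(x)\leq h(x')$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $y\geq0$, $\ip{y}{F}$ is the support function of $\sum_iy_iO_i$, so its conjugate is the indicator function of that set. Also $u_i\in\partial\sigma_{z_i}(x)$. The first two statements now follow from Proposition~\ref{prop:calculus}, and the third from monotonicity of $g$.
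\end{proof}

In particular, the same $m$ inequalities imply $\|x\|\leq\|x'\|$ for every norm whose square lies in $\cS^G_\kappa$. This is a counterpart, for these norms and any compact group, of Fan's dominance theorem for unitarily invariant norms \cite{Fan}. Note also that $h^*\in\cS^G_\kappa$, so $h^*$ has a representation \eqref{eq:main} with the same inner map.

A single value of $\kappa$ already says something about all smooth invariant functions, convex or not.

\begin{corollary}
Let $F$ be given by Theorem~\ref{thm:main} for $\kappa=3$. Every invariant $h:\R^n\to\R$ whose gradient is $L$-Lipschitz for some $L>0$ equals $g\circ F-L|\cdot|^2$ for a convex nondecreasing $g:\R^m\to\R$.
\end{corollary}
\begin{proof}
The function $h+L|\cdot|^2$ is $L$-strongly convex and has a $3L$-Lipschitz gradient.
\end{proof}

\subsection{Finite groups}

For finite groups the vectors $z_i$ can be read off from a hyperplane arrangement.

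\begin{theorem}\label{thm:finite}
If $G$ is finite, then Theorem~\ref{thm:main} holds with $m\leq 2\left(15\,|G|^3n^{5/2}\sqrt{\kappa}\right)^{n-1}$.
\end{theorem}
\begin{proof}
Let $s:=\lceil4|G|^2\sqrt{n\kappa}\rceil$ and $\varepsilon:=\sqrt n/s$. Consider the coordinates $x_i$ and, for each $T=I-A$ with $A\in G\setminus\{I\}$, the linear forms
\[
(Tx)_i\qquad\text{and}\qquad s(Tx)_i-l(Tx)_j\quad(i\neq j,\ l\in\mathbb{Z},\ |l|\leq s).
\]
There are at most $3|G|n^2s$ forms in total. The kernels of the nonzero ones cut $\R^n$ into full-dimensional closed polyhedral cones, which we call cells. Each cell lies in an orthant, so it is generated by its extreme rays. Let $z_1,\dots,z_m$ be the generators of unit $\ell_1$-norm of all these rays. Each ray spans the intersection of $n-1$ kernels, so $m\leq2(3|G|n^2s)^{n-1}$, which gives the stated bound.

For every cell $Q$ and every such $T$ there are a linear form $\omega$ and a vector $c$ with
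\begin{equation}\label{eq:narrow}
0\leq\omega(z)\leq|Tz|\quad\text{and}\quad|Tz-\omega(z)c|\leq\varepsilon\,\omega(z)\qquad\forall z\in Q.
\end{equation}
Indeed, take $z^\circ$ in the interior of $Q$. Then $Tz^\circ\neq0$, and we can choose $j$ and $c_j\in\{\pm1\}$ so that $\omega(z):=c_j(Tz)_j$ has $\omega(z^\circ)=\|Tz^\circ\|_\infty$. For $i\neq j$ choose an integer $l_i\in[-s,s-1]$ such that $l_i\omega(z)\leq s(Tz)_i\leq(l_i+1)\omega(z)$ at $z=z^\circ$. These inequalities and $\omega\geq0$ then hold on all of $Q$, and we set $c_i:=l_i/s$.

Now let $h\in\cS^G_\kappa$, $\bar x\in\R^n$ and $v:=\nabla h(\bar x)$. Write $v=\sum_iy_iz_i$ with $y\geq0$, using only the generators of one cell $Q$ that contains $v$. Then $\sum_iy_i=\|v\|_1$, which grows at most linearly in $|\bar x|$. By Lemma~\ref{lem:multiplier} it is enough to verify \eqref{eq:multiplier}.

By invariance we only need to compare $\bar x$ with points $x$ that maximize $\ip{v}{\cdot}$ over their own orbit. Fix such an $x$ and let $\beta:=h(x)-h(\bar x)-\ip{v}{x-\bar x}\geq0$. Fix also $T=I-A\neq0$ and let $t:=\ip{Tv}{x}\geq0$. Since $\nabla h(A\bar x)=Av$, we have
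\[
\beta+t=h(x)-h(A\bar x)-\ip{\nabla h(A\bar x)}{x-A\bar x}.
\]
Applying \eqref{eq:bregman} to $\beta$ and to $\beta+t$ gives
\begin{align*}
2\beta+t&\geq\frac{\mu}{2}\left(|Ax-A\bar x|^2+|x-A\bar x|^2\right)\geq\frac{\mu}{4}|Tx|^2,\\
2\beta+t&\geq\frac{1}{2\kappa\mu}\left(|\nabla h(x)-v|^2+|\nabla h(x)-Av|^2\right)\geq\frac{1}{4\kappa\mu}|Tv|^2.
\end{align*}
Hence $|Tv||Tx|\leq4\sqrt\kappa\,(2\beta+t)$. Let $P$ be the orthogonal projection onto the range of $T$. The matrix $T$ is normal and its nonzero eigenvalues have modulus at least $2\sin(\pi/|G|)\geq4/|G|$, so $|Px|\leq|G||Tx|/4$. Using \eqref{eq:narrow} first for the $z_i$ and then for $v$, we get
\begin{align*}
\sum_iy_i\left(-\ip{Tz_i}{x}\right)_+&\leq\omega(v)\left(\varepsilon|Px|-\ip{c}{Px}\right)_+\leq\left(2\varepsilon|Tv||Px|-t\right)_+\\
&\leq\left(2\varepsilon|G|\sqrt\kappa\,(2\beta+t)-t\right)_+\leq\frac{\beta}{|G|},
\end{align*}
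where the last step uses $2\varepsilon|G|\sqrt\kappa\leq1/(2|G|)$. Summing over $A\neq I$ yields
\[
\ip{y}{F(x)}-\ip{v}{x}=\sum_iy_i\max_{A\in G}\ip{Az_i-z_i}{x}\leq\beta.
\]
Therefore $h(x)-\ip{y}{F(x)}\geq h(\bar x)-\ip{v}{\bar x}\geq h(\bar x)-\ip{y}{F(\bar x)}$.
\end{proof}

\subsection{Arbitrary closed convex functions}

If $g$ is not required to be monotone, one inner map serves all closed proper convex invariant functions.

\begin{theorem}\label{thm:schwarz}
For every compact group $G\subseteq O(n)$ there are a map $F:\R^n\to\R^m$ with invariant sublinear components and a constant $C$ such that each invariant $h\in\Gamma_0(\R^n)$ equals $g\circ F$ for some $g\in\Gamma_0(\R^m)$. Moreover, $g$ can be chosen finite if $h$ is finite, and $C\ell$-Lipschitz if $h$ is $\ell$-Lipschitz.
\end{theorem}
\proofin{sec:proofschwarz}

\section{Relation to K-convexity}\label{sec:cones}

Let $K\subseteq\R^m$ be a closed convex cone. A map $F:\R^n\to\R^m$ is \emph{$K$-convex} if the set $\{(x,w):w-F(x)\in K\}$ is convex. A function $g$ is \emph{$K$-increasing} if $g(w)\leq g(w+k)$ for all $w\in\R^m$ and $k\in K$. Theorem~\ref{thm:main} concerns $K=\R^m_+$.

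\subsection{Spectral and Gram functions}

The next two families are treated in \cite{BHN} with cones other than the orthant.

\begin{example}
Let $O(d)$ act by conjugation on symmetric $d\times d$ matrices, and let $\lambda_1\geq\dots\geq\lambda_d$ be the eigenvalues. If $Z_k$ is an orthogonal projection of rank $k$, then $\sigma_{Z_k}=\lambda_1+\dots+\lambda_k$, and for every symmetric $W$
\[
\sigma_W=\sum_{k=1}^{d-1}\left(\lambda_k(W)-\lambda_{k+1}(W)\right)\sigma_{Z_k}+\lambda_d(W)\operatorname{tr}.
\]
So the $d+1$ matrices $Z_1,\dots,Z_{d-1},I,-I$ work in Theorem~\ref{thm:main} for every $\kappa$. This is the classical case \cite{Dav,Lew}.
\end{example}

\begin{example}
Let $O(k)$ act on $d\times k$ matrices by right multiplication. The invariant functions are the functions of $XX^\top$, and they include the variational Gram functions of \cite{JFX}. The usual inner map is $X\mapsto XX^\top$, with $K$ the positive semidefinite cone. Here $\sigma_Z(X)$ is the nuclear norm of $Z^\top X$. By Theorem~\ref{thm:main}, every function in $\cS^G_\kappa$ is a convex nondecreasing function of finitely many fixed nuclear norms of this form.
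\end{example}

\subsection{Limits on the inner map}

For $G=\{\pm I\}$ the invariant functions are the even ones. For this group the order of growth in Theorem~\ref{thm:finite} cannot be improved by using other convex invariants, and general cones do not remove the need for a bound on $\kappa$.

\begin{proposition}\label{prop:lower}
Let $n\geq2$ and $G=\{\pm I\}$, and let $F:\R^n\to\R^m$ be even.
\begin{enumerate}
\item Suppose that $F$ has convex components and that each $h\in\cS^G_\kappa$ equals $g\circ F$ for a convex nondecreasing $g:\R^m\to\R$. Then $m\geq c_n\kappa^{(n-1)/2}$, where $c_n>0$ depends only on $n$.
\item There are $\kappa\geq1$ and $h\in\cS^G_\kappa$ for which no $g\in\Gamma_0(\R^m)$ and closed convex cone $K$ exist such that $h=g\circ F$, $F$ is $K$-convex and $g$ is $K$-increasing.
\end{enumerate}
\end{proposition}
\proofin{sec:prooflower}

Apply the second statement to the map $F$ of Theorem~\ref{thm:schwarz}. We get a composite function for which $g$, the components of $F$ and $g\circ F$ are all finite and convex, but whose perturbation function is not convex, by the equivalence in \cite[Section 4]{Vie}. No other choice of $g\in\Gamma_0(\R^m)$ repairs it.

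Finally, the nonsmooth inner map in Theorem~\ref{thm:main} cannot in general be replaced by the invariant polynomials of Schwarz's theorem. A related obstruction to smooth invariants appears in \cite{CIM}.

\begin{example}
Let $G$ be the group of rotations of $\R^2=\mathbb{C}$ by multiples of $2\pi/3$, and let $\kappa>1$. For small $\varepsilon>0$, the function $h(x):=|x|^2+\varepsilon\operatorname{Re}(x^3)/|x|$ with $h(0):=0$ lies in $\cS_\kappa^G$. It varies by $2\varepsilon r^2$ on the circle of radius $r$. The second-order Taylor polynomial at $0$ of an invariant $C^3$ map $F$ is radial, so $F$ varies by $O(r^3)$ on that circle. Finite convex functions are locally Lipschitz, so $h\neq g\circ F$ for every finite convex $g$.
\end{example}

\section{Omitted proofs}\label{sec:proofs}

The first two proofs are inductive, so we let $G$ be any compact Lie group acting by linear isometries, not necessarily faithfully, on a Euclidean space $V$. We write $V^G$ for the subspace of fixed vectors and $\mathfrak g$ for the Lie algebra of $G$. The tangent space of the orbit $Gp$ at $p$ is $\mathfrak gp$.

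\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

A function is $C^2$ on a closed ball if it is $C^2$ on a neighborhood of it. For a continuous function $f$ on an invariant closed ball we let
\[
f^G(x):=\max_{A\in G}f(Ax).
\]
Thus $\sigma_z=\ell_z^G$ for the linear function $\ell_z:=\ip{z}{\cdot}$.

\begin{definition}
An \emph{$\eta$-perturbation} of $z\in V$ on an invariant closed ball $\Omega$ is a $G_z$-invariant $C^2$ function $f$ on $\Omega$ such that $|\nabla f-z|\leq\eta$ and $-\eta I\preceq\nabla^2f\preceq\eta I$ on $\Omega$.
\end{definition}

We will prove the following stable version of \eqref{eq:multiplier}.

\begin{proposition}\label{prop:stable}
For all $G$, $V$ and $\kappa\geq1$ there are a finite set $Z\subseteq V$ and constants $\eta,C>0$ with the following property. Suppose that
\begin{itemize}
\item $f_z$ is an $\eta$-perturbation of $z$ on $B$ for each $z\in Z$,
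\item $h$ is an invariant $C^2$ function on $B$ with $I\preceq\nabla^2h\preceq\kappa I$, and
\item $|\bar x|+|\nabla h(0)|\leq1/4$.
\end{itemize}
Then there is $y\in\R^Z_+$ with $\sum_zy_z\leq C(|\bar x|+|\nabla h(0)|)$ such that $\bar x$ minimizes $h-\sum_zy_zf_z^G$ over $B$.
\end{proposition}

A proper closed subgroup of $G$ has either smaller dimension, or the same dimension and fewer connected components. We can therefore argue by induction over closed subgroups. The following lemma carries out the main step, near a point that is not fixed by $G$.

\begin{lemma}\label{lem:step}
Assume that Proposition~\ref{prop:stable} holds for all proper closed subgroups of $G$, with any space and any $\kappa$. Let $0<\mu\leq L$, and let $p,q\in V$ satisfy $|p|=1$, $G_p\neq G$, $G_p\subseteq G_q$ and
\begin{equation}\label{eq:growth}
\ip{q}{p-Ap}\geq\frac{\mu}{2}|p-Ap|^2\quad\forall A\in G.
\end{equation}
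Then there are a finite set $Z\subseteq V$ and $\varepsilon>0$ with the following property. Suppose that
\begin{itemize}
\item $\Omega\supseteq3B$ is an invariant closed ball and $f_z$ is an $\varepsilon$-perturbation of $z$ on $\Omega$ for each $z\in Z$,
\item $h$ is an invariant $C^2$ function on $\Omega$ with $\mu I\preceq\nabla^2h\preceq LI$, and
\item $|\bar x-p|\leq\varepsilon$ and $|\nabla h(\bar x)-q|\leq\varepsilon$.
\end{itemize}
Then there is $y\in\R^Z_+$ with $\sum_zy_z=1$ such that $\bar x$ minimizes $h-\sum_zy_zf_z^G$ over $\Omega$.
\end{lemma}

\begin{proof}
Constants do not affect the conclusion, so we normalize all perturbations by $f_z(0)=0$. Then
\begin{equation}\label{eq:close}
|f_z(x)-\ip{z}{x}|\leq\varepsilon|x|\quad\forall x\in\Omega,
\end{equation}
and $f_z$ is within $O(\varepsilon)$ of $\ell_z$ in $C^2(3B)$.

\medskip\noindent\emph{Step 1: coordinates near $p$.}
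Let $H:=G_p$ and $N:=(\mathfrak gp)^\perp$, which is an $H$-invariant subspace. Let $\mathfrak m$ be an $\operatorname{Ad}(H)$-invariant complement in $\mathfrak g$ of the Lie algebra of $H$, with the $\operatorname{Ad}(H)$-invariant norm $|\xi|:=|\xi p|$. We allow $\mathfrak m=\{0\}$. Define
\[
\Psi:\mathfrak m\times N\to V,\qquad\Psi(\xi,b):=\exp(\xi)(p+b).
\]
The derivative of $\Psi$ at the origin is the isometry $(\xi,b)\mapsto\xi p+b$. Taking $A=\exp(\xi)$ in \eqref{eq:growth} shows that $\xi\mapsto\ip{q}{\Psi(\xi,0)}$ has a maximum at $0$, with Hessian at most $-\mu I$ there. In particular $q\in N$.

Fix $\tau\in(0,1)$ so small that the following hold on $Q:=\{(\xi,b):|\xi|\leq\tau,\ |b|\leq\tau\}$.
\begin{enumerate}
\item[(a)] $\nabla^2_{\xi\xi}(\ell_q\circ\Psi)\preceq-\frac{\mu}{2}I$.
\item[(b)] $\frac{\mu}{2}I\preceq\nabla^2(k\circ\Psi)\preceq2LI$ for every $k\in C^2(3B)$ with $\frac{3\mu}{4}I\preceq\nabla^2k\preceq\frac{3L}{2}I$ and $|\nabla k(p)|\leq\tau$.
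\end{enumerate}
To see that (b) can be arranged, write $\nabla^2(k\circ\Psi)=D\Psi^\top(\nabla^2k)D\Psi+\ip{\nabla k}{D^2\Psi}$. On $Q$, the derivative $D\Psi$ is within $O(\tau)$ of an isometry, and $|\nabla k\circ\Psi|=O(\tau)$ uniformly in $k$.

\medskip\noindent\emph{Step 2: reduction from $G$ to $H$.}
For $f\in C^2(3B)$ and $b\in N$ with $|b|\leq\tau$, let
\begin{equation}\label{eq:reduced}
\tilde f(b):=\max_{|\xi|\leq\tau}f(\Psi(\xi,b)).
\end{equation}
For $A\in H$ we have $A\Psi(\xi,b)=\Psi(\operatorname{Ad}_A\xi,Ab)$. So if $f$ is invariant under a subgroup of $H$, then $\tilde f$ is too.

For $f=\ell_q$ and $b=0$, the only maximizer in \eqref{eq:reduced} is $\xi=0$ by (a). In the same case, \eqref{eq:growth} shows that the set of maximizers of $A\mapsto f(A(p+b))$ over $G$ is $H$. The set $\{\exp(\xi)A:|\xi|\leq\tau,\ A\in H\}$ is a neighborhood of $H$ in $G$. By compactness there are therefore $\rho_0\in(0,\tau)$ and an open neighborhood $\mathcal U$ of $\ell_q$ in $C^2(3B)$ such that, for $f\in\mathcal U$ and $|b|\leq\rho_0$, the following hold. We have $\nabla^2_{\xi\xi}(f\circ\Psi)\preceq-\frac{\mu}{4}I$ on $Q$, the unique maximizer $\xi_f(b)$ in \eqref{eq:reduced} satisfies $|\xi_f(b)|<\tau$, and
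\begin{equation}\label{eq:GH}
f^G(p+b)=\max_{A\in H}\tilde f(Ab)=\tilde f^H(b).
\end{equation}

By the implicit function theorem $\xi_f$ is $C^1$, and $\nabla\tilde f(b)=\nabla_b(f\circ\Psi)(\xi_f(b),b)$. Hence $\tilde f$ is $C^2$, and $\nabla^2\tilde f(b)$ is the Schur complement of the $\xi\xi$ block in $\nabla^2(f\circ\Psi)(\xi_f(b),b)$. If $f_j\to f$ in $\mathcal U$, then $\xi_{f_j}\to\xi_f$ uniformly by strong concavity. These formulas then show that
\begin{equation}\label{eq:continuity}
f\mapsto\tilde f\quad\text{is continuous from $\mathcal U$ to $C^2(N\cap\rho_0B)$.}
\end{equation}

For linear functions we can say more. The map $(w,b)\mapsto\tilde\ell_w(b)$ is $C^\infty$ for $w$ near $q$, and its gradient in $w$ at $w=q$ is
\[
\gamma(b):=\Psi(\xi_{\ell_q}(b),b).
\]
Since $D\gamma(0)b-b\in\mathfrak gp$, the gradient of $\ip{z}{\gamma(\cdot)}$ at $0$ equals $z$ for every $z\in N$.

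\medskip\noindent\emph{Step 3: choice of $Z$.}
Let $Z'\subseteq N$, $\eta'$ and $C'$ be given by Proposition~\ref{prop:stable} for the group $H$, the space $N$ and the condition number $4L/\mu$. For $0<\rho<\rho_0$ and small $\delta>0$, put
\[
Z:=\{q\}\cup(q+\delta Z'),\qquad u_z(b):=\frac{\tilde f_{q+\delta z}(\rho b)-\tilde f_q(\rho b)}{\delta\rho}\quad(z\in Z',\ b\in N\cap B).
\]
We choose $\rho$, then $\delta$, then $\varepsilon$, so that each $u_z$ is an $\eta'$-perturbation of $z$ for the group $H$.

On $N\cap B$, the function $b\mapsto\ip{z}{\gamma(\rho b)}/\rho$ has gradient $z+O(\rho)$ and Hessian $O(\rho)$. Fix $\rho$ so that both errors are at most $\eta'/3$ for all $z\in Z'$. If $f_w=\ell_w$ for all $w\in Z$, then $u_z$ converges to this function in $C^2$ as $\delta\to0$. Fix $\delta$ so that in this case the errors for $u_z$ are at most $2\eta'/3$, and so that $\ell_w\in\mathcal U$ for all $w\in Z$. By \eqref{eq:continuity}, for small $\varepsilon$ the errors are at most $\eta'$ for arbitrary $\varepsilon$-perturbations $f_w$. Finally, $H_z$ fixes $q$ and $q+\delta z$, so $u_z$ is $H_z$-invariant.

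Since $\tilde f_q$ is $H$-invariant, \eqref{eq:GH} gives $\tilde f_q(b)=f_q^G(p+b)$ and
\begin{equation}\label{eq:uH}
u_z^H(b)=\frac{f^G_{q+\delta z}(p+\rho b)-f_q^G(p+\rho b)}{\delta\rho}.
\end{equation}

From now on only $\varepsilon$ is decreased. We write $o(1)$ for quantities that tend to $0$ with $\varepsilon$, uniformly in $\Omega$, $h$, $\bar x$ and the perturbations.

\medskip\noindent\emph{Step 4: minimality near the orbit of $p$.}
We have $|\nabla h(p)-q|\leq(1+L)\varepsilon$, so (b) applies to $k:=h-f_q$ when $\varepsilon$ is small. Because $h$ is invariant, for $|b|\leq\rho_0$ we have
\[
\theta(b):=h(p+b)-\tilde f_q(b)=\min_{|\xi|\leq\tau}k(\Psi(\xi,b)).
\]
The function $\theta$ is $H$-invariant and $C^2$. Its Hessian is a Schur complement of $\nabla^2(k\circ\Psi)$, so $\frac{\mu}{2}I\preceq\nabla^2\theta\preceq2LI$. Moreover, $\nabla\theta(0)=o(1)$, by \eqref{eq:continuity} and $\nabla\tilde\ell_q(0)=q$.

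If $Ap$ is a point of $Gp$ nearest to some $x$, then $A^{-1}x-p\in N$. So every orbit at distance $d$ from $Gp$ contains a point $p+b$ with $b\in N$ and $|b|=d$. In particular, the orbit of $\bar x$ contains $p+\bar b$ for some $\bar b\in N$ with $|\bar b|\leq\varepsilon$.

For small $\varepsilon$ we may thus apply Proposition~\ref{prop:stable} for $H$ to the perturbations $u_z$, the function $b\mapsto2\theta(\rho b)/(\mu\rho^2)$ and the point $\bar b/\rho$. We get multipliers $\alpha\in\R_+^{Z'}$ with
\[
\sum_z\alpha_z\leq C'\left(\frac{|\bar b|}{\rho}+\frac{2|\nabla\theta(0)|}{\mu\rho}\right)=o(1).
\]
Let $a_z:=\mu\rho\alpha_z/(2\delta)=o(1)$ and
\[
\Phi:=h-\Big(1-\sum_{z\in Z'}a_z\Big)f_q^G-\sum_{z\in Z'}a_zf^G_{q+\delta z}.
\]
For small $\varepsilon$ the coefficients are non-negative, and they add up to $1$. By \eqref{eq:uH},
\[
\Phi(p+\rho b)=\frac{\mu\rho^2}{2}\Big(\frac{2\theta(\rho b)}{\mu\rho^2}-\sum_{z\in Z'}\alpha_zu^H_z(b)\Big)\quad\forall b\in N\cap B.
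\]
So $p+\bar b$ minimizes $\Phi$ over $p+(N\cap\rho B)$. As $\Phi$ is invariant, $\bar x$ minimizes $\Phi$ over all points within distance $\rho$ of $Gp$. In particular, $\Phi(\bar x)\leq\Phi(p)$.

\medskip\noindent\emph{Step 5: minimality away from the orbit of $p$.}
By \eqref{eq:close} and $a_z=o(1)$, we have $|\Phi(x)-h(x)+\sigma_q(x)|\leq o(1)|x|$ on $\Omega$. Let $x\in\Omega$ be at distance more than $\rho$ from $Gp$. Moving $x$ within its orbit, we may assume $\sigma_q(x)=\ip{q}{x}$. We also have $\sigma_q(p)=\ip{q}{p}$ by \eqref{eq:growth}. With $t:=|x-p|>\rho$, strong convexity gives
\[
\Phi(x)-\Phi(p)\geq h(x)-h(p)-\ip{q}{x-p}-o(1)(2+t)\geq\frac{\mu}{2}t^2-o(1)(1+t).
\]
For small $\varepsilon$ the right-hand side is positive for all $t>\rho$. Hence $\bar x$ minimizes $\Phi$ over $\Omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Assume the proposition for all proper closed subgroups of $G$. We may suppose that $n:=\dim V\geq1$. Put $\mu:=1/2$ and $L:=\kappa+1/2$. Let $J$ be the set of pairs $(p,q)$ that satisfy \eqref{eq:growth} and
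\[
|p|=1,\qquad p\perp V^G,\qquad|q|\leq L,\qquad|q-Aq|\leq L|p-Ap|\quad\forall A\in G.
\]
The set $J$ is compact, and it is empty if $G$ acts trivially. Lemma~\ref{lem:step} applies to each $(p,q)\in J$ and gives a set $Z(p,q)$ and a number $\varepsilon(p,q)$. Cover $J$ by finitely many of the neighborhoods
\[
\{(x,v):|x-p|<\varepsilon(p,q),\ |v-q|<\varepsilon(p,q)\}.
\]
Let $Z$ be the union of the corresponding sets $Z(p,q)$ and of a set $Z_0$ consisting of an orthonormal basis of $V^G$ and its negatives. Let $\eta$ be the minimum of $1/(2\kappa\sqrt n)$ and the corresponding numbers $\varepsilon(p,q)$.

Take $f_z$, $h$ and $\bar x$ as in the statement. Let $x_0$ be the orthogonal projection of $\bar x$ onto $V^G$, and let $r:=|\bar x-x_0|$.

We first cancel the gradient of $h$ at $x_0$. For $z\in Z_0$ the function $f_z$ is invariant, so $f_z^G=f_z$. The gradients at $x_0$ of these functions and of $h$ lie in $V^G$. For every unit vector $e\in V^G$ we have
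\[
\max_{z\in Z_0}\ip{\nabla f_z(x_0)}{e}\geq\frac{1}{\sqrt n}-\eta\geq\frac{1}{2\sqrt n}.
\]
Hence there is $a\in\R_+^{Z_0}$ with $\nabla h(x_0)=\sum_{z\in Z_0}a_z\nabla f_z(x_0)$ and
\[
\sum_{z\in Z_0}a_z\leq2\sqrt n\,|\nabla h(x_0)|\leq2\kappa\sqrt n\left(|\bar x|+|\nabla h(0)|\right).
\]
(If $V^G=\{0\}$, the sums are empty and $\nabla h(x_0)=0$.) The function $h_1:=h-\sum_{z\in Z_0}a_zf_z$ is invariant and $\nabla h_1(x_0)=0$. Since $\eta\sum_za_z\leq1/4$, it satisfies $\mu I\preceq\nabla^2h_1\preceq LI$. If $r=0$, then $\bar x$ minimizes $h_1$ and we are done.

If $r>0$, we rescale around $x_0$. Since $|x_0|\leq1/4$ and $r\leq1/4$, the invariant ball $\Omega:=(B-x_0)/r$ contains $3B$. Define
\[
\hat h(x):=\frac{h_1(x_0+rx)}{r^2},\qquad\hat f_z(x):=\frac{f_z(x_0+rx)}{r},\qquad\hat x:=\frac{\bar x-x_0}{r}.
\]
Each $\hat f_z$ is an $\eta$-perturbation of $z$ on $\Omega$. The function $\hat h$ is invariant, $\mu I\preceq\nabla^2\hat h\preceq LI$ and $\nabla\hat h(0)=0$. It follows that $(\hat x,\nabla\hat h(\hat x))\in J$. Indeed, \eqref{eq:growth} is the strong convexity inequality between $\hat x$ and $A\hat x$, and the other two bounds hold because $\nabla\hat h$ is equivariant, $L$-Lipschitz and zero at the origin.

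By Lemma~\ref{lem:step} there is $\hat y\in\R^Z_+$ with $\sum_z\hat y_z=1$ such that $\hat x$ minimizes $\hat h-\sum_z\hat y_z\hat f^G_z$ over $\Omega$. Multiplying by $r^2$, we see that $\bar x$ minimizes $h_1-\sum_zr\hat y_zf_z^G$ over $B$. Since $r\leq|\bar x|$, the proposition holds with $y:=a+r\hat y$, where $a$ is extended by zeros, and $C:=2\kappa\sqrt n+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z=\{z_1,\dots,z_m\}$ and $C$ be given by Proposition~\ref{prop:stable} for $V=\R^n$. Let $h\in\cS^G_\kappa$, scaled so that $\mu=1$, and let $\bar x\in\R^n$. Convolution with radial mollifiers gives invariant $C^\infty$ functions $h_j$ with $I\preceq\nabla^2h_j\preceq\kappa I$ such that $h_j\to h$ and $\nabla h_j\to\nabla h$ pointwise.

For large $j$, apply Proposition~\ref{prop:stable} with $f_z=\ell_z$ to the function $x\mapsto h_j(jx)/j^2$ and the point $\bar x/j$. After rescaling, we obtain $y^j\geq0$ with $\sum_iy_i^j\leq C(|\bar x|+|\nabla h_j(0)|)$ such that $\bar x$ minimizes $h_j-\ip{y^j}{F}$ over $jB$. Any limit point $y$ of the $y^j$ satisfies \eqref{eq:multiplier} and $\sum_iy_i\leq C(|\bar x|+|\nabla h(0)|)$. Lemma~\ref{lem:multiplier} completes the proof.
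\end{proof}

\subsection{Proof of Theorem~\ref{thm:schwarz}}\label{sec:proofschwarz}

\begin{proof}
We claim that there are a map $F:V\to\R^m$ with invariant sublinear components and a constant $C$ such that, for all $v,\bar x\in V$, some $y\in\R^m$ satisfies
\begin{equation}\label{eq:minorant}
|y|\leq C|v|,\qquad\ip{y}{F}\leq\sigma_v,\qquad\ip{y}{F(\bar x)}=\sigma_v(\bar x).
\end{equation}
The claim implies the theorem. Indeed, let
\[
g(w):=\sup\left\{\ip{y}{w}-h^*(v):\ h^*(v)<+\infty,\ |y|\leq C|v|,\ \ip{y}{F}\leq\sigma_v\right\}.
\]
Then $g\circ F=h$ by \eqref{eq:sup} and \eqref{eq:minorant}, and $g\in\Gamma_0(\R^m)$. We have $g(w)\leq\sup\{h(x):|x|\leq C|w|\}$, so $g$ is finite if $h$ is. If $h$ is $\ell$-Lipschitz, then only vectors with $|v|\leq\ell$ occur, so $g$ is $C\ell$-Lipschitz.

We prove the claim for all groups by induction on $\dim V$. It is trivial for $V=\{0\}$. For a unit vector $p$, let $H:=G_p$ and $N:=(\R p+\mathfrak gp)^\perp$. By the slice theorem \cite[Chapter VI, Section 2]{Bre} there is $\rho\in(0,1]$ such that $(A,b)\mapsto A(p+b)/|p+b|$ induces a diffeomorphism from $G\times_H\{b\in N:|b|<\rho\}$ onto an open subset of the unit sphere. Let $\Omega$ be the open cone over this subset. Each $x\in\Omega$ has the form
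\[
x=t(x)\,A\,(p+b(x)),\qquad t(x)>0,\quad A\in G,\quad b(x)\in N,\quad|b(x)|<\rho.
\]
Here $t$ is smooth, invariant and positively homogeneous. The vector $b(x)$ is unique up to the action of $H$, and locally it can be chosen smoothly.

Cover $V\setminus\{0\}$ by finitely many such cones $\Omega_j$, with data $p_j,H_j,N_j,t_j,b_j$. Take a smooth invariant partition of unity $(\chi_j)$ on the sphere subordinate to this cover, and extend it to be constant along open rays. Since $\dim N_j<\dim V$, the claim, and hence the theorem, holds for $H_j$ acting on $N_j$ with some map $F^j$. Define
\[
\varphi_{j0}:=\chi_jt_j,\qquad\varphi_{jk}:=\chi_jt_j\,F^j_k(b_j)\quad(k\geq1)
\]
on $\Omega_j$, and extend these functions by zero. They are well defined, invariant and positively homogeneous.

Fix $v$ and $\bar x$. The function $b\mapsto\sigma_v(p_j+b)$ on $N_j$ is convex, $H_j$-invariant and $|v|$-Lipschitz, so it equals $g_j\circ F^j$ with $g_j$ convex and $O(|v|)$-Lipschitz. Let $\bar b_j:=b_j(\bar x)$ if $\bar x\in\Omega_j$, and $\bar b_j:=0$ otherwise. A subgradient of $g_j$ at $F^j(\bar b_j)$ gives coefficients $y_{jk}=O(|v|)$, uniformly in $\bar x$, such that
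\[
y_{j0}+\sum_{k\geq1}y_{jk}F^j_k(b)\leq\sigma_v(p_j+b)\quad\forall b\in N_j,
\]
with equality at $\bar b_j$. Setting $b=b_j(x)$ and multiplying by $\chi_jt_j$ gives $\sum_{k\geq0}y_{jk}\varphi_{jk}\leq\chi_j\sigma_v$ on $V$, with equality at $\bar x$. Summing over $j$ proves \eqref{eq:minorant} with the functions $\varphi_{jk}$ as components.

It remains to make the components convex. Let $\varphi$ be one of them. Near any nonzero point, $\varphi$ is either smooth or of the form $F^j_k(\chi_jt_jb_j)$. A sublinear function is a maximum of linear functions over a compact set. So $\varphi$ is locally a maximum of smooth functions with uniformly bounded Hessians. For a unit vector $u$, the restriction of $|\cdot|$ to the hyperplane $u+u^\perp$ is strongly convex near $u$. For all large $c$, the function $\varphi+c|\cdot|$ is therefore convex on a fixed neighborhood of $u$ in this hyperplane, and by homogeneity on an open convex cone containing $u$. By compactness one $c$ works for all $u$ and all $\varphi$, and we may also assume $\varphi+c|\cdot|\geq0$. This function is convex on every line that misses the origin. It is convex on lines through the origin because it is non-negative and positively homogeneous. Thus it is sublinear.

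Let $F$ consist of $|\cdot|$ and the functions $\varphi_{jk}+c|\cdot|$. Each $\varphi_{jk}$ is a fixed linear combination of the components of $F$, so \eqref{eq:minorant} holds for $F$ with a suitable $C$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:prooflower}

\begin{proof}
For the first statement we may assume $F(0)=0$. Then $F\geq0$, because its components are even and convex. Let $t:=\kappa^{-1/2}$. For a unit vector $e$, choose an orthonormal basis $e_2,\dots,e_n$ of $e^\perp$, and let
\[
h(x):=\tfrac12\left(|x|^2+(\kappa-1)\ip{e}{x}^2\right),\qquad\bar x:=te.
\]
Since $h\in\cS^G_\kappa$, some $y$ satisfies \eqref{eq:multiplier}. Choose $u_i\in\partial F_i(\bar x)$ and let $s_i:=\ip{u_i}{e}$, which is non-negative because $F_i$ is even. By \eqref{eq:multiplier}, $\sum_iy_iu_i=\nabla h(\bar x)=e/t$. Hence $t\sum_iy_is_i=1$, and $F(0)=0$ gives $\ip{y}{F(\bar x)}\leq1$. As $h(e_j)=h(\bar x)$, \eqref{eq:multiplier} now gives $\ip{y}{F(e_j)}\leq1$ for $j\geq2$. It follows that some index $i=i(e)$ satisfies
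\begin{equation}\label{eq:index}
s_i>0\quad\text{and}\quad\sum_{j=2}^nF_i(e_j)\leq(n-1)\,t\,s_i.
\end{equation}
Denote the corresponding $s_i$ and $u_i$ by $s(e)$ and $u(e)$.

Suppose that $i(e)=i(e')=i$ and $s(e')\leq s(e)$. The subgradient inequality and evenness give $F_i(x)\geq|\ip{u(e)}{x}|-t\,s(e)$. Together with \eqref{eq:index} for $e'$, this yields
\[
\sum_{j=2}^n|\ip{u(e)}{e'_j}|\leq2(n-1)\,t\,s(e)\leq2(n-1)\,t\,|u(e)|.
\]
Measure the distance between lines by the sine of their angle. Then $\R e'$ is within $2(n-1)t$ of $\R u(e)$. The same argument applies with $e'=e$, so $\R e$ and $\R e'$ are within $4(n-1)t$ of each other. By a volume argument there are at least $c_nt^{-(n-1)}$ lines whose pairwise distances exceed $4(n-1)t$. They have distinct indices, which proves the first statement.

Suppose now that the second statement fails. Let $E$ be the span of $1,F_1,\dots,F_m$. For a unit vector $e$ and $\varepsilon\in(0,1)$, the function
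\[
h_\varepsilon(x):=\sqrt{\varepsilon^2+\ip{e}{x}^2}+\frac{\varepsilon}{2}|x|^2
\]
lies in $\cS^G_\kappa$ for $\kappa=1+\varepsilon^{-2}$. So $h_\varepsilon=g\circ F$, where $g\in\Gamma_0(\R^m)$ is $K$-increasing and $F$ is $K$-convex for some $K$. The function $g$ is the supremum of its affine minorants. Their slopes $y$ are non-negative on $K$, so the functions $\ip{y}{F}$ are convex. Hence there is a convex $\varphi_\varepsilon\in E$ with $\varphi_\varepsilon\leq h_\varepsilon$ and $\varphi_\varepsilon(e)\geq1$.

Since $\varphi_\varepsilon(x)\geq2-h_\varepsilon(2e-x)$, these functions are pointwise bounded, and thus bounded in the finite-dimensional space $E$. Let $\varphi\in E$ be a limit point as $\varepsilon\to0$. It is convex and even, $\varphi\leq|\ip{e}{\cdot}|$ and $\varphi(e)=1$. Any subgradient of $\varphi$ at $e$ is a subgradient of $|\ip{e}{\cdot}|$ there, so it equals $e$. Thus $\varphi\geq\ip{e}{\cdot}$, and evenness gives $\varphi=|\ip{e}{\cdot}|$.

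So $E$ contains $|\ip{e}{\cdot}|$ for every unit vector $e$. For distinct lines $\R e$ these functions are linearly independent, because they fail to be differentiable on distinct hyperplanes. As $n\geq2$, this contradicts $\dim E\leq m+1$.
\end{proof}

\end{document}
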